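\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\topr}{\stackrel{p}{\longrightarrow}}
\newcommand{\toas}{\stackrel{a.s.}{\longrightarrow}}

\title{On the adaptive independence test for the trade/no trade sequence: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main result of Ra\"{\i}ssi (2022): when testing the independence of a binary sequence, its time-varying probability may be replaced by a kernel estimate. The proof rests on one second moment inequality and covers the whole original range of bandwidths. The original statement also allows the probability to jump. We show that it holds if and only if there is no jump. A small change in the statistic restores the conclusion in the presence of jumps.
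\end{abstract}

\noindent\textit{JEL Classification:} C12; C14; C22.

\section{Introduction}

It is well known that changes in the marginal distribution of a time series can be mistaken for serial dependence, see Mikosch and St\u{a}ric\u{a} (2004). Ra\"{\i}ssi (2022), hereafter R22, studied this problem for the sequence $(a_t)$ which records whether the price of an illiquid stock moves on day $t$. His portmanteau test centers $a_t$ at a kernel estimate of $P(a_t=1)$. The main result, Proposition 2.5 of R22, states that the estimation step is asymptotically negligible. Together with the limit theorem for known probabilities, Proposition 2.3 of R22, it yields $\chi^2$ critical values. Both results are treated here from first principles.

The proof in R22, which is the only one we know of, follows Xu and Phillips (2008). It uses one of their lemmas, evaluates the bias through a chain of integral approximations, and expands the estimation effect into eight sums. It then concludes from pointwise rates. For four of the sums these rates alone give divergent bounds, so that a further cancellation argument is needed. In our proof the estimation error is kept in one piece, which leaves three sums. One is bounded by the Cauchy--Schwarz inequality. The other two are bounded by Lemma \ref{key}, which supplies the cancellation in a few lines. For the bias it is enough that the weights are local and add up to one.

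The statement of R22 cannot be proved exactly as printed. It allows the probability to jump, while its proof takes the probability to be continuous. This reduction is not valid: we show that any jump makes the test reject a true null hypothesis with probability tending to one. Hence we prove the result for all the probability functions for which it is true, and give a modified statistic that handles the others.

The ingredients have well known antecedents. The three-term expansion is standard for products of residuals, see Shah and Peters (2020). Lemma \ref{key} is a crude form of the classical moment bounds for quadratic forms, see Whittle (1960). The normal limit is obtained with the product device of McLeish (1974). For stationary errors around a smooth trend, related equivalence results are due to Qiu, Shao and Yang (2013) and Shao and Yang (2017). The effect of mean shifts on local autocovariances is studied by Casini, Deng and Perron (2021), and difference-based remedies are given by Tecuapetla-G\'omez and Munk (2017) and Liu et al.\ (2025). Our modified statistic combines the double cross-fitting idea of Newey and Robins (2018) with one-sided smoothers, which are familiar from change-point analysis (M\"uller (1992)).

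The results are stated in Section \ref{frame} and illustrated in Section \ref{num}. Section \ref{concl} concludes, and the proofs follow the references.

\section{The framework and the results}
\label{frame}

For each $n$, we observe variables $a_1,\dots,a_n$ with values in $\{0,1\}$. We work under the null hypothesis throughout, and the number of lags $m$ is fixed.

\begin{assumption}[Independence and probability]\label{prob}
The variables $a_1,\dots,a_n$ are independent, with $p_t:=P(a_t=1)=g(t/n)$ and $0<g<1$. The set $(0,1]$ can be partitioned into finitely many intervals, on each of which $g$ is Lipschitz.
\end{assumption}

This is the setting of R22, except that $g$ may also be constant. Let $\mathcal{T}$ be the finite set of end points of the intervals, including 0 and 1. For $\tau\in\mathcal{T}\cap(0,1)$, put $\Delta_\tau=g(\tau+)-g(\tau-)$. We say that $g$ has \emph{no jump} if all the $\Delta_\tau$ vanish. In that case $g$ agrees outside $\mathcal{T}$ with a Lipschitz function on $[0,1]$.

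\subsection{The known probability case}

Let $z_t=a_t-p_t$, and define
$$\tilde\gamma(h)=\frac1{n-h}\sum_{t=h+1}^nz_tz_{t-h},\qquad
\overline{A}_m=\frac{(\tilde\gamma(1),\dots,\tilde\gamma(m))'}{\tilde\gamma(0)},\qquad
\hat\omega=\frac{n^{-1}\sum_{t=2}^nz_t^2z_{t-1}^2}{\tilde\gamma(0)^2}.$$
We also write $v=g(1-g)$, $V_j=\int_0^1v(s)^jds$ and $\omega=V_2/V_1^2$.\footnote{In R22 the integrand of $V_2$ is printed as $g^2(1-g^2)^2$. It should read $g^2(1-g)^2$, in agreement with the remark made there that $\omega=1$ for a constant $g$.}

\begin{proposition}\label{oracle}
Under Assumption \ref{prob}, as $n\to\infty$,
$$\sqrt n\,\overline{A}_m\tod\mathcal{N}(0,\omega I_m),\qquad\hat\omega\toas\omega,\qquad
n\hat\omega^{-1}\overline{A}_m'\overline{A}_m\tod\chi^2_m.$$
\end{proposition}

\subsection{The estimated probability case}

Given a kernel $K$ and a bandwidth $b=b_n>0$, the estimator of R22 is
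$$\hat p_t=\sum_{i=1}^nw_{ti}a_i,\qquad w_{ti}=\frac{K_{ti}}{\sum_{j=1}^nK_{tj}},\qquad
K_{ti}=K\Big(\frac{t-i}{nb}\Big)\mathbf{1}_{\{i\neq t\}}.$$

\begin{assumption}[Kernel and bandwidth]\label{kern}
(a) The kernel is continuous, vanishes outside some interval $[-L,L]$, integrates to one, and satisfies
\begin{equation}\label{pos}
\int_{-\infty}^xK>0\quad\mbox{and}\quad\int_{-x}^{\infty}K>0\qquad\mbox{for all }x\geq0.
\end{equation}
(b) The bandwidth satisfies $nb^4\to0$ and $nb^2\to\infty$.
\end{assumption}

Only (\ref{pos}) is not displayed in R22, where the proof treats $K$ as nonnegative. For such kernels it is no restriction: if (\ref{pos}) fails, then $K$ vanishes on one side of the origin, and $\hat p_1$ or $\hat p_n$ is undefined. We also allow signed kernels, for which (\ref{pos}) keeps the denominators away from zero near the ends of the sample.

Let $\check\gamma(h)$, $\check A_m$ and $\check\omega$ be obtained from $\tilde\gamma(h)$, $\overline{A}_m$ and $\hat\omega$ on replacing $z_t$ by $a_t-\hat p_t$. The test statistic is $\check{\mathcal{S}}_m=n\check\omega^{-1}\check A_m'\check A_m$. If a random denominator vanishes, an event whose probability tends to zero, the ratio may be given any value. The next proposition is the main result.

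\begin{proposition}\label{main}
Let Assumptions \ref{prob} and \ref{kern} hold, and let $g$ have no jump. Then
$$\sqrt n\,(\overline{A}_m-\check A_m)=o_p(1),\qquad\check\omega\topr\omega,\qquad\check{\mathcal{S}}_m\tod\chi^2_m.$$
\end{proposition}

\subsection{The abrupt breaks case}

The absence of jumps is necessary in Proposition \ref{main}. To state this precisely, let
$$\phi(x)=\int_{-\infty}^xK-\mathbf{1}_{\{x>0\}},\qquad\kappa=\sum_\tau\Delta_\tau^2\int_{-L}^L\phi(x)^2dx.$$
Since $\phi(0-)-\phi(0+)=1$, we have $\kappa>0$ as soon as $g$ has a jump.

\begin{proposition}\label{jump}
Let Assumptions \ref{prob} and \ref{kern} hold, and let $g$ have a jump. Then $\check\gamma(0)\topr V_1$, $\check\omega\topr\omega$, and
$$b^{-1}\check A_m\topr\frac{\kappa}{V_1}(1,\dots,1)'.$$
In particular, $\check{\mathcal{S}}_m$ and every component of $\sqrt n\,(\check A_m-\overline{A}_m)$ tend to infinity in probability.
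\end{proposition}

The reason is that, near a jump, both factors of $(a_t-\hat p_t)(a_{t-h}-\hat p_{t-h})$ carry nearly the same bias. This is avoided if the later observation is centered using its future, and the earlier one using its past. With $k=\lceil nb\rceil$ and indices read modulo $n$, put
$$\hat p_t^{\,\pm}=\frac1k\sum_{j=1}^ka_{t\pm j},\qquad
\gamma^*(h)=\frac1{n-h}\sum_{t=h+1}^n(a_t-\hat p_t^{\,+})(a_{t-h}-\hat p_{t-h}^{\,-}),$$
and $A_m^*=(\gamma^*(1),\dots,\gamma^*(m))'/\check\gamma(0)$. No knowledge of the break dates is required.

\begin{proposition}\label{repair}
Under Assumptions \ref{prob} and \ref{kern}, with or without jumps,
$$\sqrt n\,(\overline{A}_m-A_m^*)=o_p(1),\qquad n\check\omega^{-1}(A_m^*)'A_m^*\tod\chi_m^2.$$
\end{proposition}

\section{Numerical illustration}
\label{num}

In the time-varying Monte Carlo design of R22, the probability rises continuously from 0.4 to 0.8, so that Proposition \ref{main} applies. Suppose instead that $g=0.4$ on $(0,1/2]$ and $g=0.8$ on $(1/2,1]$. Take $K(x)=\max(1-|x|,0)$ and $b=n^{-1/3}$. All the assumptions of R22 are met. We find $V_1=0.2$, $\int\phi^2=0.1$ and $\kappa=0.016$. By Proposition \ref{jump}, each component of $\sqrt n\,(\check A_m-\overline{A}_m)$ equals $(0.08+o_p(1))\,n^{1/6}$. The divergence is slow in this example, as the leading term is about $0.33$ for $n=5000$.

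\section{Conclusion}
\label{concl}

The validity of the adaptive test comes down to two properties of the smoother. Its total mean squared error is $o(n^{1/2})$, and its largest weight is $o(n^{-1/2})$. The bandwidth conditions of R22 deliver both when the probability has no jump. A jump destroys the first property, and the test with it, but forward and backward centering then recovers the $\chi^2$ limit. The power and CUSUM results of R22, and the finite sample behavior of the modified test, are not examined here.

\section*{References}
\begin{description}
\item[]{\sc Casini, A., Deng, T., and Perron, P.} (2021) Theory of low frequency contamination from nonstationarity and misspecification: consequences for HAR inference. arXiv:2103.01604.
\item[]{\sc Liu, Z., Hao, N., Niu, Y.S., Xiao, H., and Ding, H.} (2025) Autocorrelation test under frequent mean shifts. arXiv:2510.21047.
\item[]{\sc McLeish, D.L.} (1974) Dependent central limit theorems and invariance principles. \textit{Annals of Probability} 2, 620-628.
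\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378-390.
\item[]{\sc M\"uller, H.-G.} (1992) Change-points in nonparametric regression analysis. \textit{Annals of Statistics} 20, 737-761.
\item[]{\sc Newey, W.K., and Robins, J.M.} (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item[]{\sc Qiu, D., Shao, Q., and Yang, L.} (2013) Efficient inference for autoregressive coefficients in the presence of trends. \textit{Journal of Multivariate Analysis} 114, 40-53.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no trade sequence of illiquid assets. arXiv:2203.08223, version of March 2022.
\item[]{\sc Shah, R.D., and Peters, J.} (2020) The hardness of conditional independence testing and the generalised covariance measure. \textit{Annals of Statistics} 48, 1514-1538.
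\item[]{\sc Shao, Q., and Yang, L.} (2017) Oracally efficient estimation and consistent model selection for auto-regressive moving average time series with trend. \textit{Journal of the Royal Statistical Society B} 79, 507-524.
\item[]{\sc Tecuapetla-G\'omez, I., and Munk, A.} (2017) Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \textit{Scandinavian Journal of Statistics} 44, 346-368.
\item[]{\sc Whittle, P.} (1960) Bounds for the moments of linear and quadratic forms in independent variables. \textit{Theory of Probability and its Applications} 5, 302-305.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265-280.
\end{description}

\section*{Proofs}

The $z_t$ are independent and centered, with $|z_t|\leq1$. We take $n$ large, and denote by $C$ constants that depend neither on $n$ nor on the time indices. We write $N=nb$. Assumption \ref{kern}(b) says exactly that
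\begin{equation}\label{band}
nb^2+b^{-1}=o(\sqrt n).
\end{equation}

\begin{proof}[Proof of Proposition \ref{oracle}]
Set $z_t=0$ for $t\leq0$. For $1\leq h,l\leq m$ we have
\begin{equation}\label{lln}
\frac1n\sum_{t=1}^nz_t^2\toas V_1,\qquad\frac1n\sum_{t=1}^nz_t^2z_{t-h}z_{t-l}\toas V_2\mathbf{1}_{\{h=l\}}.
\end{equation}
Indeed, for $t>m$ the summands have means $v(t/n)$ and $v(t/n)v((t-h)/n)\mathbf{1}_{\{h=l\}}$, so the expectations converge as Riemann sums. A product of four centered summands has mean zero unless each index is within $m$ of another one, which leaves $O(n^2)$ bounded terms. Each average thus has a fourth central moment of order $n^{-2}$, and the Borel--Cantelli lemma gives (\ref{lln}). In particular $\tilde\gamma(0)\toas V_1$ and $\hat\omega\toas\omega$.

Fix $\lambda\in\mathbb{R}^m$ and let $x_t=n^{-1/2}z_t\sum_{h=1}^m\lambda_hz_{t-h}$, so that $|x_t|\leq Cn^{-1/2}$. Integrating out $z_n,z_{n-1},\dots$ in turn, and then using $\log(1+\mathrm{i}x)=\mathrm{i}x+x^2/2+O(|x|^3)$, we get
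$$1=E\prod_{t=1}^n(1+\mathrm{i}x_t)=E\exp\Big(\mathrm{i}\sum_tx_t+\frac12\sum_tx_t^2+O(n^{-1/2})\Big).$$
The sum $\sum_tx_t^2$ is bounded by a constant, and tends to $V_2\lambda'\lambda$ by (\ref{lln}). By bounded convergence, $E\exp(\mathrm{i}\sum_tx_t)\to\exp(-V_2\lambda'\lambda/2)$. Hence $\sqrt n(\tilde\gamma(1),\dots,\tilde\gamma(m))'\tod\mathcal{N}(0,V_2I_m)$, and Slutsky's lemma ends the proof.
\end{proof}

\begin{lemma}\label{key}
For $t$ in a subset of $\{1,\dots,n\}$, let $y_t=c_t+\sum_{i=1}^nc_{ti}z_i$, where the coefficients are deterministic and $|c_{ti}|\leq w$. Then
$$E\Big(\sum_tz_ty_t\Big)^2\leq\sum_tEy_t^2+2n^2w^2.$$
\end{lemma}

\begin{proof}
Clearly $E(z_t^2y_t^2)\leq Ey_t^2$. For $s\neq t$, a monomial of $z_sz_ty_sy_t$ has mean zero unless $y_sy_t$ supplies a second copy of both $z_s$ and $z_t$. Therefore
$$E(z_sz_ty_sy_t)=(c_{ss}c_{tt}+c_{st}c_{ts})\,Ez_s^2\,Ez_t^2\leq2w^2.$$
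Summing over $s$ and $t$ gives the bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
\emph{The weights.} As $K$ is continuous with compact support, the Riemann sum $N^{-1}\sum_jK_{tj}$ equals $\int_{(t-n)/N}^{t/N}K+o(1)$, uniformly in $t$. The range of integration contains 0 and has length $1/b>2L$, so the integral is one of those in (\ref{pos}). These are bounded away from zero, being positive, continuous in $x$, and equal to one for $x\geq L$. Thus
\begin{equation}\label{weights}
|w_{ti}|\leq C/N,\qquad w_{ti}=0\ \mbox{ if }|t-i|>LN,\qquad\sum_iw_{ti}=1.
\end{equation}

\emph{The estimation error.} We have
$$\delta_t:=\hat p_t-p_t=d_t+\sum_iw_{ti}z_i,\qquad d_t=\sum_iw_{ti}(p_i-p_t).$$
By (\ref{weights}), $|\delta_t|\leq C$ and $\mathrm{Var}(\delta_t)\leq C/N$. As $g$ has no jump, (\ref{weights}) also gives $|d_t|\leq Cb+C/N$ whenever $t/n\notin\mathcal{T}$, the second term accounting for the indices $i\in n\mathcal{T}$. Consequently
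$$\rho:=\sum_{t=1}^nE\delta_t^2\leq C(nb^2+b^{-1})=o(\sqrt n).$$

\emph{The equivalence.} For $0\leq h\leq m$, with sums over $h<t\leq n$,
\begin{equation}\label{three}
(n-h)\{\check\gamma(h)-\tilde\gamma(h)\}=\sum_t\delta_t\delta_{t-h}-\sum_tz_t\delta_{t-h}-\sum_tz_{t-h}\delta_t.
\end{equation}
Apply the Cauchy--Schwarz inequality to the first sum. Apply Lemma \ref{key} to the other two, with $y_t=\delta_{t\mp h}$ and $w=C/N$. In view of (\ref{band}),
$$(n-h)\,E|\check\gamma(h)-\tilde\gamma(h)|\leq\rho+2(\rho+Cb^{-2})^{1/2}=o(\sqrt n).$$
For $h\geq1$ the pair $(\tilde\gamma(h),\tilde\gamma(0))$ tends in probability to $(0,V_1)$, and $(x,y)\mapsto x/y$ is Lipschitz near that point. Hence $\sqrt n(\overline{A}_m-\check A_m)=o_p(1)$.

Finally, as all the variables are bounded, replacing $z_t$ by $z_t-\delta_t$ changes $\tilde\gamma(0)$ and the numerator of $\hat\omega$ by at most
\begin{equation}\label{cons}
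\frac Cn\sum_t|\delta_t|=O_p\big(\sqrt{\rho/n}\big).
\end{equation}
So $\check\gamma(0)\topr V_1$ and $\check\omega\topr\omega$, and the $\chi_m^2$ limit follows from Proposition \ref{oracle}.
\end{proof}

The main result is now proved. The two remaining proofs deal with jumps. Note that (\ref{weights}), (\ref{three}), (\ref{cons}) and the bound $\mathrm{Var}(\delta_t)\leq C/N$ hold whether or not $g$ has a jump.

\begin{proof}[Proof of Proposition \ref{jump}]
Outside $\mathcal{T}$, $g$ is the sum of a Lipschitz function and of $\sum_\tau\Delta_\tau\mathbf{1}_{(\tau,1]}$. Since $1/N=o(b)$, (\ref{weights}) gives, uniformly over $t/n\notin\mathcal{T}$,
$$d_t=\sum_\tau\Delta_\tau\Big(\sum_{i>n\tau}w_{ti}-\mathbf{1}_{\{t>n\tau\}}\Big)+O(b).$$
The term in parentheses vanishes outside the zone $|t-n\tau|\leq LN$. Inside it, a Riemann sum approximation shows that it equals $\phi((t-n\tau)/N)+o(1)$, uniformly in $t$. The zones are disjoint for large $n$.

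Consider $\sum_td_td_{t-h}$ for $0\leq h\leq m$. The pairs $(t,t-h)$ outside the zones contribute $O(nb^2)=o(N)$. Those which straddle the edge of a zone, or meet $n\mathcal{T}$, contribute $O(1)$. The other pairs form Riemann sums, and $\phi$ is uniformly continuous on each side of 0. Thus
$$N^{-1}\sum_td_td_{t-h}\to\kappa,\qquad0\leq h\leq m.$$
Moreover $\sum_tE(\delta_t-d_t)^2\leq C/b=o(N)$. It follows that $\rho=O(N)$ and, by the Cauchy--Schwarz inequality, that $N^{-1}\sum_t\delta_t\delta_{t-h}\topr\kappa$. By Lemma \ref{key}, the last two sums in (\ref{three}) are $O_p(\sqrt N+1/b)=o_p(N)$. For $h\geq1$, Proposition \ref{oracle} gives $\tilde\gamma(h)=O_p(n^{-1/2})=o_p(b)$, and so $\check\gamma(h)/b\topr\kappa$. Since $\rho=o(n)$, (\ref{cons}) gives $\check\gamma(0)\topr V_1$ and $\check\omega\topr\omega$. The divergence statements follow from $\sqrt n\,b\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{repair}]
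Let $\delta_t^\pm=\hat p_t^{\,\pm}-p_t$, so that $|\delta_t^\pm|\leq1$. Let $\varepsilon=b+N^{-1/2}$, so that $n\varepsilon^2=o(\sqrt n)$ by (\ref{band}). If the closed segment from $t$ to $t\pm k$ misses $n\mathcal{T}$, then $\delta_t^\pm$ has mean $O(b)$ and variance at most $1/k$, whence $E(\delta_t^\pm)^2\leq C\varepsilon^2$.

Fix $1\leq h\leq m$. For all but $O(N)$ values of $t$, both $[t,t+k]$ and $[t-h-k,t-h]$ miss $n\mathcal{T}$. For every $t$, at least one of them does. Indeed, the two segments are disjoint and lie in an interval of length $2k+h=o(n)$, which contains at most one point of $n\mathcal{T}$. As $N\leq n\varepsilon$, we obtain
$$\sum_tE|\delta_t^+\delta_{t-h}^-|\leq C(n\varepsilon^2+N\varepsilon)=o(\sqrt n).$$
By Lemma \ref{key} with $w=1/k$, the sums $\sum_tz_t\delta_{t-h}^-$ and $\sum_tz_{t-h}\delta_t^+$ have second moments at most $C(n\varepsilon^2+N+b^{-2})=o(n)$. Expanding as in (\ref{three}) gives $\gamma^*(h)-\tilde\gamma(h)=o_p(n^{-1/2})$. By the two preceding proofs, $\check\gamma(0)\topr V_1$ and $\check\omega\topr\omega$ with or without jumps. Since $\sqrt n\,\tilde\gamma(h)=O_p(1)$, both claims follow from Proposition \ref{oracle}.
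\end{proof}

\end{document}
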